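\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{algorithm}
\usepackage{algpseudocode}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cov}{\mathsf{cov}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pkso}{\textsf{P$k$SO}\xspace}
\newcommand{\pmso}{\textsf{PMSO}\xspace}
\newcommand{\pknapso}{\textsf{PKnapSO}\xspace}
\newcommand{\pcks}{\textsf{PC$k$S}\xspace}

\begin{document}

\title{Priority Supplier with Outliers, Matroids and Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of \emph{Priority $k$-Supplier with Outliers} has facilities and clients in a metric space, and a radius $r_v$ for every client $v$. We must open $k$ facilities so that a prescribed number of clients $v$ have an open facility within distance $\alpha r_v$, with $\alpha$ as small as possible. Chekuri and Song \cite{CS24} gave a $1+3\sqrt3\approx 6.196$-approximation. They asked whether the ratio $9$ of \cite{BCCN21} can be improved when the open facilities must be independent in a matroid.

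We give a deterministic, combinatorial, polynomial-time $2+\sqrt5\approx4.236$-approximation for every matroid, which improves both bounds. When the radii are powers of some $b\ge2$, the ratio is $3$, which is optimal unless $P=NP$. We also consider \emph{Priority Colorful $k$-Supplier}, in which each of $c$ colors has its own coverage requirement. Here \cite{CS24} obtained ratio $17$ with $k+2c-1$ centers. We obtain the optimal ratio $3$ with $(1+\eps)k+O(c\,\eps^{-2}\log(2/\eps))$ centers.
\end{abstract}

\section{Introduction}

The $k$-Supplier problem asks for a set $S$ of $k$ facilities in a metric space that minimizes the largest distance $d(v,S)$ from a client $v$ to $S$. Hochbaum and Shmoys \cite{HS86} showed that its best polynomial-time approximation ratio is $3$, unless $P=NP$. In the \emph{priority} model of Plesn\'ik \cite{Ple87}, client $v$ has its own radius $r_v$ and its cost is $d(v,S)/r_v$. In the \emph{outlier} model of Charikar et al.\ \cite{CKMN01}, only $m$ of the clients have to be served. Either extension alone still admits ratio $3$, even if the bound $|S|\le k$ is replaced by a matroid constraint \cite{BCCN21,CN19,HPST19}.

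Bajpai et al.\ \cite{BCCN21} combined the two extensions, with applications to fair clustering in mind. They obtained ratio $9$ for \emph{Priority $k$-Supplier with Outliers} (\pkso) and for its matroid version (\pmso). Their algorithm groups the radii into geometric classes, filters each class using an LP solution, and packs paths through the resulting layers. Chekuri and Song \cite{CS24} reordered the layers and reached $1+3\sqrt3$ for \pkso. Their reordering does not apply to matroids, and they left that case as an open problem. For the knapsack version (\pknapso), the ratio is $17$ \cite{BCCN21,CS24}.

In the \emph{colorful} model of Bandyapadhyay et al.\ \cite{BIPV19}, the clients have $c$ colors and $m_i$ clients of color $i$ must be served. Constant ratios for equal radii and fixed $c$ appear in \cite{AAKZ22,AVZ22,JSS22}. Chekuri and Song introduced \emph{Priority Colorful $k$-Supplier} (\pcks), and gave a $17$-approximation that opens $k+2c-1$ centers. To our knowledge, the bounds quoted for these four priority problems are the best in the literature.

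\paragraph{Results and ideas:}
Our main result is a polynomial-time $(2+\sqrt5)$-approximation for \pmso, and hence for \pkso (Theorem~\ref{thm:main}). The algorithm solves no LP, but its guarantee holds against the natural LP. If the radii are powers of $b$, the same algorithm achieves $\max\{3,\frac{b+1}{b-1}\}$ (Theorem~\ref{thm:powers}). For \pknapso we deduce ratio $2+\sqrt5$ with the budget exceeded by a factor of at most $1+\eps$ (Theorem~\ref{thm:knapsack}).

For \pcks we obtain ratio $3$ with $(1+\eps)k+O(c\,\eps^{-2}\log(2/\eps))$ centers, in time that is polynomial in $c$ as well (Theorem~\ref{thm:colorful}). This gives $(1+o(1))k$ centers whenever $c=o(k)$. The ratio $3$ cannot be improved even with $O(k)$ centers. We use more extra centers than \cite{CS24}, so neither colorful result implies the other.

The algorithm for \pmso is an ascending auction. Uncovered clients raise their offers, smallest radius first. A facility is opened when the offers around it exceed the bid of the facility it would displace. The analysis needs two properties: offers never decrease, and no client pays for two open facilities. Both can be kept because of a dichotomy. Suppose $u$ and $v$ can be served by a common facility, and let $\varphi=(1+\sqrt5)/2$. If $r_u\le\varphi r_v$, then any facility that serves $u$ covers $v$ with ratio $2+\sqrt5$. If $r_u\ge\varphi r_v$, then any solution that covers $v$ with this ratio also covers $u$, so $u$ offers nothing until $v$ has reached its limit.

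For \pcks we round an LP solution one facility at a time. Each step opens a facility and pays for it by deleting fractional mass nearby. A logarithmic barrier sets the weight of each color so that no coverage requirement is lost.

Several ingredients are borrowed. Opening facilities with disjoint sets of paying clients is the method of Jain and Vazirani \cite{JV01}, capped payments for outliers appear in \cite{CKMN01}, and the order by radius is Plesn\'ik's. Archer et al.\ \cite{ARS03} and Ahmadian et al.\ \cite{ANSW20} change a dual solution gradually in order to open exactly $k$ facilities. Our unit increments follow ascending auctions \cite{DGS86}, and evicting the element of a circuit with the least recorded value is a familiar step in streaming algorithms \cite{CK15}. Byrka et al.\ \cite{BGH26} round the $k$-median LP by repeatedly opening a facility and deleting fractional neighbors. Logarithmic potentials for balancing constraints are used in \cite{GK96}.

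\smallskip
Table~\ref{tbl:results} compares the bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Problem} & \textbf{Prior} & \textbf{This Paper}\\ \hline
\pkso & $1+3\sqrt3\approx6.196$ \cite{CS24} & $2+\sqrt5\approx4.236$\\ \hline
\pmso & $9$ \cite{BCCN21} & $2+\sqrt5$\\ \hline
\pkso, radii powers of $b\ge2$ & $\frac{3b^2-1}{b^2-1}$ \cite{CS24} & $3$\\ \hline
\pmso, radii powers of $b\ge2$ & $\frac{3b-1}{b-1}$ \cite{BCCN21} & $3$\\ \hline
\pknapso & $(17,\,k)$ \cite{BCCN21,CS24} & $(2+\sqrt5,\,(1+\eps)k)$\\ \hline
\pcks & $(17,\,k+2c-1)$ \cite{CS24} & $(3,\,(1+\eps)k+O_\eps(c))$\\ \hline
\end{tabular}
\caption{Polynomial-time guarantees. A pair lists the ratio and the budget used.}
\label{tbl:results}
\end{table}

\paragraph{Organization:}
Section~\ref{sec:prelims} fixes notation. Section~\ref{sec:pmso} proves the main result, and Section~\ref{sec:knapsack} applies it to knapsack constraints. Section~\ref{sec:pcks} treats \pcks and can be read independently of those two. Section~\ref{sec:concl} lists questions that we do not settle.

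\section{Preliminaries}
\label{sec:prelims}

\begin{definition}[Priority Matroid Supplier with Outliers (\pmso)]
We are given a metric $d$ on $C\cup F$, radii $r_v>0$ for the $n$ clients $v\in C$, an integer $1\le m\le n$, and an independence oracle for a matroid $\mathcal M$ on the facilities $F$. A set $S\subseteq F$ \emph{$\alpha$-covers} $v$ if $d(v,S)\le\alpha r_v$, where $d(v,\emptyset)=\infty$. We seek an independent set that $\alpha$-covers at least $m$ clients, for the least possible $\alpha$. \pkso is the case of a uniform matroid of rank $k$.
\end{definition}

In all our problems the optimum is one of the numbers $d(v,f)/r_v$. We try each of them, multiply all radii by it, and keep the best solution found. So we may assume that some feasible solution $1$-covers the required clients. The proofs remain valid if this scaling makes the radii zero.

For a client $v$ and a facility $f$, let
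\[
B_v=\{f\in F: d(v,f)\le r_v\},\qquad A_f=\{v\in C: f\in B_v\}.
\]
For a vector $x$ and a set $T$, write $x(T)=\sum_{e\in T}x_e$. Given $x\in\mathbb R^F_{\ge0}$, put $\cov(v)=\min\{1,x(B_v)\}$. The natural relaxation is
\begin{equation}
\sum_{v\in C}\cov(v)\ge m,\qquad x(T)\le\rank(T)\quad\forall\,T\subseteq F,\qquad x\ge0. \tag{\pmso LP}
\end{equation}

Two clients $u,v$ are \emph{neighbors} if $B_u\cap B_v\ne\emptyset$. We use the metric only through the next lemma.

\begin{lemma}
\label{lem:triangle}
If $u$ and $v$ are neighbors, then $d(v,S)\le r_v+r_u+d(u,S)$ for every $S\subseteq F$.
\end{lemma}
\begin{proof}
A facility in $B_u\cap B_v$ shows that $d(u,v)\le r_u+r_v$.
\end{proof}

We also use a standard fact about matroids \cite{Sch03}. If $S$ is independent and $S+g$ is not, then $S+g$ contains a unique circuit $K$. In this case a set $T\subseteq S$ spans $g$ if and only if $K-g\subseteq T$.

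\section{Priority Matroid Supplier with Outliers}
\label{sec:pmso}

Delete all loops of $\mathcal M$, since the LP gives them value zero. Let $k$ be the rank of $\mathcal M$, and let $N=k+1$. The algorithm takes a target ratio $\rho$ with the following property.

\begin{definition}[admissible ratio]
\label{def:admissible}
A number $\rho\ge3$ is \emph{admissible} if every ordered pair of neighbors $u,v$ satisfies
\[
r_u\le\frac{\rho-1}{2}\,r_v\qquad\text{or}\qquad r_u\ge\frac{\rho+1}{\rho-1}\,r_v .
\]
\end{definition}

Every client has an \emph{offer} $a_v\in\{0,1,\dots,N\}$, and is \emph{saturated} once $a_v=N$. We maintain an independent set $S$. Each $f\in S$ has a positive integer \emph{bid} $p_f$, which is fixed when $f$ enters $S$. For integers $t\ge1$ let $S_t=\{f\in S:p_f\ge t\}$. The \emph{price} of a facility $g\in F$ is
\[
\pi(g)=\bigl|\{t\ge1: g\in\spn(S_t)\}\bigr| .
\]
It is finite because $g$ is not a loop. For $g\notin S$, the fact about circuits gives
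\begin{equation}
\label{eq:price}
\pi(g)=\begin{cases}0&\text{if $S+g$ is independent,}\\
\min_{f\in K-g}p_f&\text{if $S+g$ contains the circuit $K$.}\end{cases}
\end{equation}
In \pkso, for example, a closed facility has price $0$ while $|S|<k$. After that its price is the lowest bid in $S$.

\begin{algorithm}[ht]
\caption{Auction}
\label{alg:auction}
\begin{algorithmic}[1]
\Require A \pmso instance and an admissible ratio $\rho$
\State $S\gets\emptyset$, and $a_v\gets0$ for all $v\in C$
\While{some unsaturated client is not $\rho$-covered by $S$}
  \State let $v$ be such a client with the smallest radius
  \If{some $g\in B_v$ has $a(A_g)>\pi(g)$} \Comment{opening step}
    \If{$S+g$ contains a circuit $K$}
      \State remove from $S$ an element of $K-g$ with the lowest bid
    \EndIf
    \State $S\gets S+g$, \quad $p_g\gets a(A_g)$, \quad $Q_g\gets\{u\in A_g:a_u>0\}$
  \Else \Comment{raising step}
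    \State $a_v\gets a_v+1$
  \EndIf
\EndWhile
\Ensure $S$
\end{algorithmic}
\end{algorithm}

In an opening step of Algorithm~\ref{alg:auction} we have $g\notin S$, because $v$ is not $\rho$-covered. The step keeps $S$ independent. The set $Q_g$ records the clients who paid for $g$, and is used only in the analysis. Offers never decrease, although a covered client may become uncovered again.

\begin{lemma}
\label{lem:prices}
Prices never decrease, and $a(A_g)\le\pi(g)+1$ holds for all $g\in F$ after every iteration. Every opening step increases $p(S)$ by at least $1$.
\end{lemma}
\begin{proof}
Prices change only in opening steps. Consider a step that opens $g$, and let $S'_t$ denote $S_t$ after the step. If nothing is removed, then $S'_t\supseteq S_t$ for all $t$.

Suppose $f\in K-g$ is removed. By \eqref{eq:price}, $p_f=\pi(g)<p_g$. For $t>p_f$ we again have $S'_t\supseteq S_t$. For $t\le p_f$ we have $S'_t=S_t-f+g$. This set contains $K-f$, so it spans $f$. Thus $\spn(S'_t)\supseteq\spn(S_t)$ in all cases, and no price decreases.

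By \eqref{eq:price}, the step increases $p(S)$ by $a(A_g)-\pi(g)$, evaluated before the step. This is a positive integer.

Finally, $a(A_g)$ starts at $0$ and changes only in a raising step with $g\in B_v$. Just before such a step $a(A_g)\le\pi(g)$, and the step adds $1$.
\end{proof}

The next lemma says that a client makes no offer while it has a much smaller unsaturated neighbor.

\begin{lemma}
\label{lem:radii}
At any time, if $u$ and $v$ are neighbors with $a_u>0$ and $a_v<N$, then $r_u\le\frac{\rho-1}{2}r_v$.
\end{lemma}
\begin{proof}
Suppose $r_u>\frac{\rho-1}{2}r_v$. Then $r_u>r_v$, and admissibility gives $(\rho+1)r_v\le(\rho-1)r_u$.

Consider an earlier iteration that raised $a_u$, and let $S$ be the solution at that time. Client $v$ was unsaturated then, since offers never decrease. The algorithm chose $u$ although $v$ has a smaller radius, so $v$ was $\rho$-covered. By Lemma~\ref{lem:triangle},
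\[
d(u,S)\le r_u+r_v+\rho r_v\le\rho r_u .
\]
So $u$ was $\rho$-covered and could not have been chosen, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:disjoint}
After every iteration, the sets $Q_f$ for $f\in S$ are pairwise disjoint. Moreover $p(S)\le a(W)$, where $W$ is the set of clients that $S$ $\rho$-covers.
\end{lemma}
\begin{proof}
A set $Q_f$ does not change while $f$ stays in $S$. So it suffices to consider a step that opens some $g\in B_v$. Let $S$ be the solution before this step, and suppose $u\in Q_g\cap Q_f$ for some $f\in S$.

Then $a_u>0$ and $d(u,S)\le r_u$. Also $g\in B_u\cap B_v$, and $v$ is unsaturated. Lemmas~\ref{lem:triangle} and~\ref{lem:radii} give
\[
d(v,S)\le r_v+2r_u\le\rho r_v,
\]
which contradicts the choice of $v$. This proves disjointness.

For the second claim, $p_f$ was equal to $a(Q_f)$ when $f$ last entered $S$, so $p_f\le a(Q_f)$ now. The sets $Q_f$ are disjoint subsets of $W$, and the claim follows by summing.
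\end{proof}

\begin{lemma}
\label{lem:coverage}
Algorithm~\ref{alg:auction} stops after at most $2n(k+1)$ iterations. If the \pmso LP is feasible, its output $\rho$-covers at least $m$ clients.
\end{lemma}
\begin{proof}
There are at most $nN$ raising steps. Lemma~\ref{lem:disjoint} gives $p(S)\le nN$, so by Lemma~\ref{lem:prices} there are at most $nN$ opening steps.

Consider the final state, and let $x$ be an LP solution. The rank constraints give
\[
\sum_{g\in F}x_g\,\pi(g)=\sum_{t\ge1}x(\spn(S_t))\le\sum_{t\ge1}|S_t|=p(S).
\]
Using Lemma~\ref{lem:prices}, the bound $x(F)\le k$, and Lemma~\ref{lem:disjoint}, we get
\[
\sum_{v\in C}a_v\,\cov(v)\le\sum_{v\in C}a_v\,x(B_v)=\sum_{g\in F}x_g\,a(A_g)\le p(S)+k\le a(W)+k.
\]
Every client outside $W$ is saturated, because the loop has ended. Hence
\[
\sum_{v\in C}(N-a_v)\,\cov(v)\le\sum_{v\in W}(N-a_v)=N|W|-a(W).
\]
Adding the last two inequalities gives $Nm\le N|W|+k$. Since $k<N$ and both $m$ and $|W|$ are integers, $|W|\ge m$.
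\end{proof}

\begin{theorem}
\label{thm:main}
There is a deterministic polynomial-time $(2+\sqrt5)$-approximation for \pmso, and in particular for \pkso. The guarantee holds relative to the \pmso LP.
\end{theorem}
\begin{proof}
For $\rho=2+\sqrt5$ we have
\[
\frac{\rho-1}{2}=\frac{\rho+1}{\rho-1}=\frac{1+\sqrt5}{2}.
\]
So this ratio is admissible for every instance, and Lemma~\ref{lem:coverage} applies. By \eqref{eq:price}, an iteration takes polynomial time and polynomially many oracle calls. Comparisons with $\rho$ can be made exactly by squaring.
\end{proof}

\begin{theorem}
\label{thm:powers}
Suppose any two distinct radii differ by a factor of at least $b>1$, as happens when they are powers of $b$. Then \pmso has a polynomial-time $\max\{3,\frac{b+1}{b-1}\}$-approximation. For $b\ge2$ the ratio is $3$.
\end{theorem}
\begin{proof}
Let $\rho$ be the stated ratio. Then $\frac{\rho-1}{2}\ge1$ and $\frac{\rho+1}{\rho-1}\le b$. Any two clients satisfy $r_u\le r_v$ or $r_u\ge b\,r_v$, and scaling preserves this. So $\rho$ is admissible, and Lemma~\ref{lem:coverage} applies.
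\end{proof}

These instances include $k$-Supplier, so the ratio $3$ is optimal unless $P=NP$. The number of distinct radii is unrestricted in Theorem~\ref{thm:powers}. We do not improve the bounds $3$ and $3.94$ of \cite{BCCN21,CS24} for \pkso with two and three arbitrary radii.

\section{Priority Knapsack Supplier with Outliers}
\label{sec:knapsack}

\begin{definition}[Priority Knapsack Supplier with Outliers (\pknapso)]
This is \pmso with the matroid constraint replaced by $w(S)\le k$, for given weights $w\in\mathbb R^F_{\ge0}$ and a budget $k$.
\end{definition}

Since Theorem~\ref{thm:main} needs only a fractional solution, we can replace the knapsack by a matroid built from that solution. This is the sorting device of Shmoys and Tardos \cite{ST93}.

\begin{theorem}
\label{thm:knapsack}
For every fixed $\eps>0$, there is a polynomial-time $(2+\sqrt5)$-approximation for \pknapso that opens facilities of total weight at most $(1+\eps)k$.
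\end{theorem}
\begin{proof}
An optimal solution with fewer than $\lceil1/\eps\rceil$ facilities is found by enumeration. Otherwise guess the set $T$ of its $\lceil1/\eps\rceil$ heaviest facilities. Open $T$, remove the clients it $1$-covers, and reduce $m$ accordingly. If $m\le0$ we are done. The other facilities of the optimal solution have weight at most $\eps k$, so we keep only such facilities.

Name the remaining facilities $1,\dots,q$ so that $w_1\ge\dots\ge w_q$, and put $w_{q+1}=0$ and $F_j=\{1,\dots,j\}$. By linear programming, find $x\in[0,1]^q$ with $\sum_v\cov(v)\ge m$ and $\sum_jw_jx_j\le k-w(T)$.

The constraints $|S\cap F_j|\le\lceil x(F_j)\rceil$ define a laminar matroid. Their matrix is totally unimodular, so $x$ lies in the polytope of this matroid. Lemma~\ref{lem:coverage} gives an independent set $S$ that $(2+\sqrt5)$-covers $m$ of the remaining clients. Its weight is
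\[
w(S)=\sum_{j=1}^q(w_j-w_{j+1})\,|S\cap F_j|\le\sum_{j=1}^q(w_j-w_{j+1})\,(x(F_j)+1)=\sum_{j=1}^qw_jx_j+w_1 .
\]
Hence $w(S\cup T)\le(1+\eps)k$.
\end{proof}

\section{Priority Colorful $k$-Supplier}
\label{sec:pcks}

\begin{definition}[Priority Colorful $k$-Supplier (\pcks)]
We are given a metric and radii as before, a partition $C_1,\dots,C_c$ of $C$, and integers $k,m_1,\dots,m_c$. We seek at most $k$ facilities that $\alpha$-cover at least $m_i$ clients of $C_i$ for every $i$, for the least possible $\alpha$.
\end{definition}

We start from a solution of
\begin{equation}
\sum_{v\in C_i}\cov(v)\ge m_i\quad(1\le i\le c),\qquad x(F)\le k,\qquad 0\le x\le1. \tag{\pcks LP}
\end{equation}
In this section \emph{covered} means $3$-covered. Fix $\delta\le1/8$ such that $1/\delta$ is a positive integer, and put $R=\delta^{-2}$.

A client is \emph{full} if $(1+\delta)x(B_v)\ge1$, and \emph{partial} otherwise. Let $P_i$ be the set of partial clients of color $i$, and let $M_i=\sum_{v\in P_i}x(B_v)$. The LP gives $|C_i\setminus P_i|+M_i\ge m_i$. So it suffices to cover all full clients and at least $M_i$ clients of each $P_i$.

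The algorithm maintains a growing set $S$, initially empty, and a decreasing vector $y\ge0$, initially $(1+\delta)x$. Thus $y(B_v)<1$ always holds for partial clients. Let $n_i$ be the number of covered clients in $P_i$. Color $i$ is \emph{done} if $n_i\ge M_i$, and \emph{pending} otherwise. Colors with $M_i=0$ are done from the start, and we omit them from all sums over colors. For the others, define the \emph{surplus}
\[
s_i=\begin{cases}
n_i-M_i+\displaystyle\sum_{v\in P_i\text{ uncovered}}y(B_v)&\text{if $i$ is pending,}\\[2ex]
3M_i&\text{if $i$ is done.}
\end{cases}
\]
Initially $s_i=\delta M_i$, and a pending color always has $s_i<(1+\delta)M_i$. We will maintain two invariants:
\begin{itemize}
\item[(I1)] every uncovered full client has $y(B_v)\ge1$;
\item[(I2)] every surplus $s_i$ is positive.
\end{itemize}

A client is \emph{live} if it is uncovered and is either full or of a pending color. A live full client has weight $w_v=1$, and a live client in $P_i$ has weight $w_v=R/s_i$. All other clients have weight zero.

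\begin{algorithm}[ht]
\caption{Open and Delete}
\label{alg:colorful}
\begin{algorithmic}[1]
\Require A solution $x$ of the \pcks LP, and $\delta$
\State $S\gets\emptyset$, \quad $y\gets(1+\delta)x$
\While{$y\ne0$}
  \State compute $w$, and list the live clients as $v_1,v_2,\dots$ by nondecreasing radius
  \If{some facility $g$ has $w(A_g)\ge1$}
    \State starting from $a=0$, raise $a_{v_1}$ continuously to $w_{v_1}$, then $a_{v_2}$ to $w_{v_2}$, and so on
    \State stop as soon as $a(A_f)=1$ for some $f$, and let $v_j$ be the client being raised
    \State $Q\gets A_f\cap\{v_1,\dots,v_j\}$, \quad $K\gets\bigcup_{v\in Q}B_v$, \quad $S\gets S+f$
  \Else
    \State $a\gets0$, \quad $Q\gets\emptyset$, \quad $K\gets F$
  \EndIf
  \State choose $z$ supported on $K$ with $0\le z\le y$ and $z(K)=\min\{y(K),1/\delta\}$
  \State $y\gets y-z$
\EndWhile
\Ensure $S$
\end{algorithmic}
\end{algorithm}

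In the next two lemmas we fix an iteration of Algorithm~\ref{alg:colorful} at whose start (I1) and (I2) hold. The symbols $y,w,s_i$ and the words live and pending refer to the start of the iteration. Let $U$ be the set of live clients that are still uncovered at its end.

\begin{lemma}
\label{lem:local}
For every $g\in K$, the set $A_g\cap U$ contains no full client, and
\[
w(A_g\cap U)+a(A_g\cap Q)\le1.
\]
\end{lemma}
\begin{proof}
If no facility is opened, then $w(A_g)<1$ and $Q=\emptyset$, which gives both claims.

Suppose $f$ is opened. The stopping rule gives $a(A_g)\le1$. By (I1), a live full client $v$ has $B_v\neq\emptyset$, and its weight is $1$. The scan cannot pass such a client, so $v_1,\dots,v_{j-1}$ are all partial.

Let $v_h$ be the first client of $A_g\cap Q$ in the list; it exists because $g\in K$. Any client $v\in A_g$ at position $h$ or later is a neighbor of $v_h$ and has $r_v\ge r_{v_h}$. By Lemma~\ref{lem:triangle},
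\[
d(v,f)\le r_v+2r_{v_h}\le3r_v,
\]
so $v\notin U$. Every client of $A_g\cap U$ therefore precedes $v_h$. Such a client is partial, has $a_v=w_v$, and lies outside $Q$. Hence $w(A_g\cap U)+a(A_g\cap Q)\le a(A_g)\le1$.
\end{proof}

We measure progress by the nonnegative potential
\[
\Phi=(1+2\delta)\,y(F)+R\sum_i\ln\frac{3M_i}{s_i}.
\]

\begin{lemma}
\label{lem:potential}
The iteration preserves (I1) and (I2), and does not increase $\Phi$. If it opens a facility, then $\Phi$ decreases by at least $1-\delta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}, no mass is deleted from the ball of a full client that stays uncovered. This preserves (I1).

For each pending color $i$, define a gain and a loss:
\[
G_i=\sum_{v\in Q\cap P_i}a_v\,(1-y(B_v)),\qquad L_i=\sum_{v\in U\cap P_i}w_v\,z(B_v).
\]
Both are nonnegative. Put $G=\sum_iG_i$, $L=\sum_iL_i$ and $Z=z(K)$. By Lemma~\ref{lem:local},
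\begin{equation}
\label{eq:GL}
G\le a(Q)\le1,\qquad L=\sum_{g\in K}z_g\,w(A_g\cap U)\le Z\le1/\delta .
\end{equation}

We claim that the new surplus $s_i'$ of a pending color satisfies
\begin{equation}
\label{eq:surplus}
s_i'\ge s_i\Bigl(1+\frac{G_i-L_i}{R}\Bigr).
\end{equation}
Suppose first that $i$ stays pending. Each newly covered $v\in P_i$ adds $1-y(B_v)>0$ to the surplus, and each $v\in U\cap P_i$ subtracts $z(B_v)$. The clients of $Q\cap P_i$ are newly covered and have $a_v\le w_v=R/s_i$. So $(R/s_i)(s_i'-s_i)\ge G_i-L_i$, which is \eqref{eq:surplus}. If $i$ becomes done, then
\[
s_i'=3M_i\ge(1+\delta)M_i\,(1+1/R)\ge s_i\,(1+G_i/R),
\]
and \eqref{eq:surplus} holds again.

By \eqref{eq:GL}, $|G_i-L_i|/R\le\delta$. So \eqref{eq:surplus} preserves (I2). For $|t|\le\delta$ we have $\ln(1+t)\ge t-t^2\ge t-\delta|t|$, and therefore
\[
R\ln\frac{s_i'}{s_i}\ge(1-\delta)G_i-(1+\delta)L_i .
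\]
Colors that were already done keep their surplus. The decrease of $\Phi$ is thus at least
\begin{equation}
\label{eq:drop}
(1+2\delta)Z+(1-\delta)G-(1+\delta)L=\delta Z+(1+\delta)(Z-L)+(1-\delta)G .
\end{equation}
All three terms on the right are nonnegative, so $\Phi$ does not increase.

Now suppose a facility is opened, so that $a(Q)=1$. If $Z=1/\delta$, the first term on the right of \eqref{eq:drop} equals $1$, and we are done. Otherwise $z$ agrees with $y$ on $K$. By Lemma~\ref{lem:local}, and because $B_v\subseteq K$ for $v\in Q$,
\[
Z-L=\sum_{g\in K}y_g\bigl(1-w(A_g\cap U)\bigr)\ge\sum_{g\in K}y_g\,a(A_g\cap Q)=\sum_{v\in Q}a_v\,y(B_v).
\]
A full client $v\in Q$ contributes at least $a_v$ to the last sum, by (I1). A partial client $v\in Q$ contributes $a_v\,y(B_v)$ to that sum and $a_v(1-y(B_v))$ to $G$. Hence $(Z-L)+G\ge a(Q)=1$, and \eqref{eq:drop} is at least $1-\delta$.
\end{proof}

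\begin{theorem}
\label{thm:colorful}
Let $1/\delta\ge8$ be an integer. There is a deterministic polynomial-time $3$-approximation for \pcks that opens at most
\[
(1+5\delta)\,k+2c\,\delta^{-2}\ln(3/\delta)
\]
centers. The number of colors may be part of the input.
\end{theorem}
\begin{proof}
The invariants hold initially, so by Lemma~\ref{lem:potential} they hold throughout.

An iteration that opens a facility covers a new client. Any other iteration deletes mass $1/\delta$ or is the last one. So there are at most $n+k+1$ iterations. If $z$ is chosen greedily, one facility at a time, then the entries of $y$ keep their initial common denominator. All other quantities are recomputed from $S$ and $y$, so all numbers have polynomial size.

At the end $y=0$. By (I1), every full client is covered. A pending color would have $s_i=n_i-M_i<0$, contrary to (I2). So every color is done, and all coverage requirements are met.

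The initial potential is at most $(1+2\delta)(1+\delta)k+cR\ln(3/\delta)$, and the final potential is nonnegative. By Lemma~\ref{lem:potential},
\[
|S|\le\frac{(1+2\delta)(1+\delta)k+c\,\delta^{-2}\ln(3/\delta)}{1-\delta}.
\]
For $\delta\le1/8$ we have $(1+2\delta)(1+\delta)\le(1+5\delta)(1-\delta)$ and $1/(1-\delta)\le2$, which gives the stated bound.
\end{proof}

\begin{corollary}
\pcks has a polynomial-time $3$-approximation with
(a) $k+O\bigl(k^{2/3}c^{1/3}\log(k/c)\bigr)$ centers, if $k\ge512c$; and
(b) $(1+\eps)k$ centers, if $c$ and $\eps\in(0,1]$ are fixed.
\end{corollary}
\begin{proof}
For (a), take $1/\delta=\lceil(k/c)^{1/3}\rceil$. For (b), take $1/\delta=\lceil10/\eps\rceil$. If the additive term in Theorem~\ref{thm:colorful} exceeds $\eps k/2$, then $k$ is bounded by a constant and we enumerate all solutions.
\end{proof}

Unless $P=NP$, no ratio below $3$ is possible with $\beta k$ centers for any constant $\beta$. This holds already for one color, unit radii and no outliers, by the usual reduction from Set Cover. Let the elements be clients and the sets be facilities. Put an element at distance $1$ from the sets that contain it and at distance $3$ from the other sets, and put all other pairs at distance $2$. If $k$ sets cover all elements, then any solution of ratio below $3$ is a set cover. Set Cover is NP-hard to approximate within any constant factor \cite{DS14}.

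\section{Conclusions}
\label{sec:concl}

We lowered the polynomial-time ratios for \pkso and \pmso to $2+\sqrt5$. For arbitrary radii this does not match the hardness bound of $3$. Our analysis stops at $2+\sqrt5$ because, for smaller $\rho$, the two cases of Definition~\ref{def:admissible} no longer include every ratio of radii. Can the auction be modified to withdraw offers and still finish in polynomial time?

Our results for \pknapso and \pcks exceed the budget. Is ratio $2+\sqrt5$ achievable for \pknapso within the budget? Is ratio $3$ achievable for \pcks with only $k+O(c)$ centers?

\end{document}
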